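\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\jump}[1]{[#1]}
\newcommand{\mean}[1]{\{\!\!\{#1\}\!\!\}}
\newcommand{\J}{\mathcal J}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}

\title{A sharp regularity threshold for discretely exact derivatives of semidiscrete discontinuous Galerkin methods for linear hyperbolic problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when the exact derivative of a cost functional discretized by the discontinuous Galerkin (dG) method converges to the true derivative. We consider a final-time least-squares functional and a linear symmetric hyperbolic system whose smooth periodic coefficients depend on a parameter. The system is discretized in space with polynomials of degree $N$ on quasi-uniform meshes. The true gradient exists for data in $H^{1/2}$. For the upwind flux and $N\ge1$, we prove that the discretely exact gradient converges uniformly in the parameter, for all such problems and meshes and all data in $H^s$, if and only if $s\ge (N+1)/(2N+1)$. Below this threshold it can be unbounded, and a strictly convex velocity identification problem with exact data acquires spurious local minimizers that survive refinement. For tensor-product elements this happens with every linear dissipative flux in a general class. For analytic data the worst-case order of the gradient is $2N$, one less than that of the cost. For $N=0$ the gradient can have the wrong sign on arbitrarily fine three-dimensional meshes with hanging nodes. Convergence for all $H^{1/2}$ data is restored if the faces are uniformly noncharacteristic or, without any such condition, if jumps of derivatives are penalized.
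\end{abstract}

\noindent\textbf{Keywords} Discontinuous Galerkin $\cdot$ PDE-constrained optimization $\cdot$ Discrete adjoints $\cdot$ Sharp error estimates $\cdot$ Spurious minimizers

\section{Introduction}

Gradients for inverse and control problems governed by hyperbolic equations are commonly obtained by differentiating the discretized cost functional. The resulting gradient is consistent with the function that is actually minimized. Whether it approximates the gradient of the original problem is a separate question, since uniform convergence of functions says nothing about their derivatives. The question is delicate when the parameter enters the flux, because each derivative with respect to the parameter then costs one derivative in space.

For the discontinuous Galerkin (dG) method, Wilcox, Stadler, Bui-Thanh and Ghattas~\cite{WSBG} derived discretely exact gradients for several linear hyperbolic problems. They found that the discrete adjoint is again a dG scheme and that the gradient contains terms supported on element faces. They argued, with numerical support, that these terms fade under refinement. This suggests that for a linear problem the exact gradient of a stable and adjoint consistent dG scheme converges whenever the true gradient exists. We show that this is false, find the exact amount of additional regularity that is needed, and give a modification of the scheme that needs none.

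\emph{Related work:} For polynomial degree $N$, the $L^2$ error bound $h^{N+1/2}$ goes back to Johnson and Pitk\"aranta~\cite{JP}. Duality doubles this order for smooth functionals~\cite{CLSS}; see~\cite{Hartmann} for the role of adjoint consistency. Peterson~\cite{Peterson} exhibited the loss of half an order for low degrees by inserting sparse mesh lines parallel to the flow, an idea that we use in Section~\ref{sec:3d}. These results concern a fixed value of the parameter. Differentiability with respect to coefficients is studied in~\cite{BSS} for the continuous problem and in~\cite{WSBG,Pryer} for dG on a fixed mesh. For a finite element discretization of acoustic waveform inversion, Ammann and Yousept~\cite{AY} prove that local minimizers satisfying a growth condition are limits of discrete ones. Our examples concern the converse implication. Known difficulties with discrete adjoints include shocks~\cite{Giles,GU}, local inconsistency where the upwind direction changes~\cite{LS}, and undamped high frequencies in exact controllability~\cite{Zuazua}. In our examples the equation is linear with constant coefficients, the scheme is dissipative, and the state, the adjoint and the cost all converge. We know of no earlier sharp convergence result for dG gradients with respect to the flux on general meshes.

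\emph{Contributions:} The relevant length is the wavelength below which the scheme can damp a wave in unit time. This length and the critical regularity are
\begin{equation}\label{eq:ell}
\ell:=h^{(2N+1)/(2N+2)},\qquad s_N:=\frac{N+1}{2N+1}.
\end{equation}
For data in $H^s$, $1/2\le s\le N+1$, the error in the cost is $O(\ell^{2s})$. We prove that the error in the gradient is $O(h^{-1}\ell^{2s})=O(h^{s/s_N-1})$ (Theorem~\ref{thm:upper}), and that this exponent is sharp. For two-dimensional advection and $s<s_N$, the gradient can be unbounded and spurious local minimizers can appear (Theorem~\ref{thm:2d}). A square wave suffices for this. It occurs for the upwind flux on conforming triangulations and, if $N\ge1$, for every admissible translation invariant flux on quadtree meshes with tensor-product elements. For fixed analytic data in three dimensions, the upwind gradient can have exact order $2N$, so that for $N=0$ it does not converge at all (Theorem~\ref{thm:3d}). There, the leading error is one of the face terms identified in~\cite{WSBG}. Theorem~\ref{thm:upper} also shows that the factor $h^{-1}$ improves to $\ell^{-1}$, which gives convergence for all $H^{1/2}$ data, in two cases: on uniformly noncharacteristic meshes, and after adding a penalty on jumps of derivatives. Such penalties are familiar from other contexts~\cite{DD,Burman}.

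\emph{Limitations:} We work on a torus, with smooth coefficients, quasi-uniform meshes, and exact integration in space and time. The counterexamples use layered meshes and velocities that are parallel or nearly parallel to the layers. They do not concern the wave speed gradients tested in~\cite{WSBG}, and they do not exclude convergence for most values of the parameter.

\emph{Organization:} Section~\ref{sec:setting} introduces the problem and its discretization. The upper bounds are proved in Section~\ref{sec:upper}, and the examples that show their sharpness are given in Section~\ref{sec:examples}. Section~\ref{sec:concl} contains our conclusions.

\section{Least-squares functionals subject to symmetric hyperbolic systems}\label{sec:setting}

\subsection{Problem formulation}
Let $\Omega=(\R/\Z)^d$ and $T>0$, and let the parameter $\theta$ range over a compact interval $I$. We consider
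\begin{equation}\label{eq:state}
q_t+Lq=0,\quad q(0)=q_0,\qquad L=\sum_{i=1}^dA_i(x,\theta)\partial_i+B(x,\theta),
\end{equation}
where the real matrices $A_i$ and $B$ are smooth and the $A_i$ are symmetric. Conservative form corresponds to $B=\sum_i\partial_iA_i$. A directional derivative with respect to a coefficient field, in a smooth direction, is a derivative with respect to such a $\theta$. For given data $g$, the cost functional is
\[
\J(\theta)=\tfrac12\|q(T)-g\|^2 .
\]
We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\|\cdot\|_s$ for the norm of $H^s(\Omega)$. Constants implied by $\lesssim$ are independent of the data, of $\theta\in I$ and of the mesh size $h$, which is assumed small.

\subsection{Derivatives of the continuous problem}
Let $E=e^{-TL}$. By the usual energy estimates and Duhamel's formula, the $m$th derivative $E^{(m)}$ with respect to $\theta$ is bounded from $H^r$ to $H^{r-m}$ for every real $r$. The same holds for $E^*E$. Since
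\begin{equation}\label{eq:expand}
\J=\tfrac12(E^*Eq_0,q_0)-(Eq_0,g)+\tfrac12\|g\|^2,
\end{equation}
approximation by smooth data shows that $\J\in C^m(I)$ if $q_0,g\in H^{m/2}$. For $m=1$ the exponent cannot be lowered. Indeed, for $L=\theta\partial_x$ and $q_0=g=\sum_{k\ge1}2^{-k/2}\cos(2^k\pi x)$, the cost is a nowhere differentiable Weierstrass function.

\subsection{Discontinuous Galerkin discretization}
The meshes consist of convex polytopes $K$, and hanging nodes are allowed. A face $F$ is a $(d-1)$-dimensional intersection of two elements. For a fixed $c_0>0$, each element has diameter at most $h/c_0$ and contains a ball of radius $c_0h$, and each face contains a $(d-1)$-dimensional ball of that radius. The space $V_h$ consists either of piecewise polynomials of total degree at most $N$, denoted $P_N$, or of degree at most $N$ in each Cartesian coordinate, denoted $Q_N$. Both spaces are closed under differentiation and are annihilated by each $\partial_i^{N+1}$. Derivatives are always taken elementwise, and $\Pi$ is the $L^2$ projection onto $V_h$.

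On each face we fix a unit normal $n$ pointing from $K^-$ to $K^+$, and set $A_n=\sum_in_iA_i$, $\jump u=u^--u^+$ and $\mean u=(u^-+u^+)/2$. The inner product and norm on the union of the faces are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_\F$. The numerical flux is $A_n\mean u+S\jump u$. We call it \emph{admissible} if the matrix $S=S(x,n,\theta)$ is symmetric, even in $n$, bounded, uniformly Lipschitz and right differentiable in $\theta$, and satisfies
\begin{equation}\label{eq:flux}
|A_nw|^2\lesssim w\cdot Sw\qquad\text{for all vectors }w.
\end{equation}
All fluxes below are admissible. Examples are the upwind flux $S=\frac12|A_n|$ and the Lax--Friedrichs flux. The strong and weak forms of the method are
\begin{align}
b(u,v)&=(Lu,v)-\langle A_n\jump u,\mean v\rangle+\langle S\jump u,\jump v\rangle+\beta j(u,v)\label{eq:strong}\\
&=(u,L^*v)+\langle \mean u,A_n\jump v\rangle+\langle S\jump u,\jump v\rangle+\beta j(u,v),\label{eq:weak}
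\end{align}
where $\beta\in\{0,1\}$ and
\[
j(u,v)=\sum_{i=1}^d\sum_{r=0}^Nh^{2r}\langle\jump{\partial_i^ru},\jump{\partial_i^rv}\rangle .
\]
The standard dG method has $\beta=0$. Averaging the two forms gives
\begin{equation}\label{eq:energy}
b(v,v)=|v|_*^2+O(\|v\|^2),\qquad |v|_*^2:=\langle S\jump v,\jump v\rangle+\beta j(v,v).
\end{equation}

Define $L_h$ on $V_h$ by $(L_hu,v)=b(u,v)$. Let $q_h(t)=e^{-tL_h}\Pi q_0$, $E_h=e^{-TL_h}\Pi$ and $\J_h=\frac12\|E_hq_0-g\|^2$. The function $\J_h$ is Lipschitz. A prime denotes the right derivative in $\theta$. The discretely exact gradient is
\begin{equation}\label{eq:grad}
\J_h'=-\int_0^Tb'(q_h,p_h)\,dt,\qquad
b'(u,v)=(L'u,v)-\langle A_n'\jump u,\mean v\rangle+\langle S'\jump u,\jump v\rangle,
\end{equation}
with the adjoint state $p_h(t)=e^{-(T-t)L_h^*}\Pi(q_h(T)-g)$. By~\eqref{eq:weak}, $L_h^*$ is the dG discretization of $L^*$ with the same $S$ and $\beta$. This is the observation of~\cite{WSBG} in the present setting.

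\section{Convergence of discretely exact derivatives}\label{sec:upper}

We single out two situations:
\begin{itemize}
\item[(P)] $\beta=1$.
\item[(NC)] $\beta=0$, and there is $\delta>0$ such that $|A_nw|\ge\delta|w|$ on all faces, for all $w$, $h$ and $\theta\in I$.
\end{itemize}

\begin{theorem}\label{thm:upper}
In the setting of Section~\ref{sec:setting}, let $N\ge0$, $1/2\le s\le N+1$ and $\|q_0\|_s+\|g\|_s\le1$.
\begin{enumerate}
\item[(i)] We have $\sup_I|\J_h-\J|\lesssim\ell^{2s}$ and $\sup_I|\J_h'-\J'|\lesssim h^{s/s_N-1}$. If $N\ge1$ and $s\ge s_N$, then $\J_h'\to\J'$ uniformly.
\item[(ii)] Under (P) or (NC), $\sup_I|\J_h'-\J'|\lesssim\ell^{2s-1}$, and $\J_h'\to\J'$ uniformly, also for $s=1/2$.
\item[(iii)] Assume (P) or (NC), and let $S$ have bounded $\theta$-derivatives of every order. If $m\ge1$ and $m/2\le s<N+1$, then $\sup_I|\J_h^{(m)}-\J^{(m)}|\lesssim\ell^{2s-m}$, and $\J_h\to\J$ in $C^m(I)$.
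\end{enumerate}
\end{theorem}

The operator $E^*E$ solves a problem on $(0,2T)$ in which $L$ is replaced by $L^*$ at time $T$, and $E_h^*E_h$ is the dG solution operator of that problem. In this section, therefore, $E$ and $E_h$ may belong to any of three evolutions: that of $L$, that of $L^*$, or the first followed by the second. This class is closed under taking adjoints, and we write $T$ for the final time in each case. By~\eqref{eq:expand} it suffices to estimate $((E_h-E)u_0,v)$ and its derivatives. We denote by $u$ and $u_h$ the exact and discrete solutions for the initial value $u_0$, and by $p$ and $p_h$ the adjoint solutions for the final value $v$.

\subsection{Errors in the state and in the cost}
The first lemma is standard~\cite{JP,CLSS}. We give the proof because it has to cover the penalty.

\begin{lemma}\label{lem:state}
The function $\xi=u_h-\Pi u$ solves $\xi_t+L_h\xi=f$, where
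\begin{equation}\label{eq:xi}
\sup_t\|\xi\|^2+\int_0^T\big(|\xi|_*^2+h\|f\|^2\big)dt\lesssim\ell^{2N+2}\|u_0\|_{N+1}^2 .
\end{equation}
Moreover, for $0\le s,r\le N+1$ and $0\le t\le T$,
\begin{equation}\label{eq:neg}
\|u_h(t)-u(t)\|_{-r}\lesssim\ell^{s+r}\|u_0\|_s .
\end{equation}
\end{lemma}

\begin{proof}
Let $\eta=u-\Pi u$. Then $(f,w)=b(\eta,w)$ for $w\in V_h$. We use~\eqref{eq:weak} for $b(\eta,w)$ and~\eqref{eq:strong} for $b(w,\eta)$. Since $\eta$ is orthogonal to $V_h$, we may subtract elementwise constants from the $A_i$ in the volume terms. Inverse estimates and~\eqref{eq:flux} then give
\begin{equation}\label{eq:cons}
|b(\eta,w)|+|b(w,\eta)|\lesssim\|u\|_{N+1}\big(h^{N+1}\|w\|+h^{N+1/2}|w|_*\big).
\end{equation}
As $\ell^{N+1}=h^{N+1/2}$ and $|w|_*\lesssim h^{-1/2}\|w\|$, the bound~\eqref{eq:xi} follows from~\eqref{eq:energy} and Gronwall's inequality. Thus~\eqref{eq:neg} holds for $(s,r)=(N+1,0)$. The same argument for the adjoint problem on $(0,t)$ gives $(0,N+1)$, and stability gives $(0,0)$.

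Next let $e=u_h-u$, let $p$ be an adjoint solution on $(0,t)$ with final value $v\in H^{N+1}$, and let $\zeta=p-\Pi p$. By~\eqref{eq:weak} and Galerkin orthogonality,
\[
\frac{d}{dt}(e,p)=(e_t,p)+b(e,p)=-(\eta_t,\zeta)+b(\xi,\zeta)-b(\eta,\zeta).
\]
By~\eqref{eq:xi}, \eqref{eq:cons} and the approximation properties of $\Pi$, the time integral of the right side is $O(h^{2N+1})\|u_0\|_{N+1}\|v\|_{N+1}$. So is the initial value $-(\eta,\zeta)$ of $(e,p)$. This is the case $(N+1,N+1)$, and interpolation gives the rest.
\end{proof}

\subsection{A smoothing property}
Let $\|v\|_{1,h}=\|v\|+\|\nabla v\|+h^{-1/2}\|\jump v\|_\F$. On $V_h$ this norm is bounded by $Ch^{-1}\|v\|$. The next two lemmas show when dissipation improves $h^{-1}$ to $\ell^{-1}$.

\begin{lemma}\label{lem:GN}
For $v\in V_h$ we have $\ell\|v\|_{1,h}\lesssim\|v\|+j(v,v)^{1/2}$.
\end{lemma}

\begin{proof}
Fix $i$ and a number $z>j(v,v)^{1/2}$, and put $a_r=\|\partial_i^rv\|+h^{1/2-r}z$. For $1\le r\le N$, elementwise integration by parts and the inverse trace inequality give
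\[
\|\partial_i^rv\|^2\lesssim\big(\|\partial_i^{r+1}v\|+h^{-r-1/2}z\big)\|\partial_i^{r-1}v\|+h^{1/2-r}z\,\|\partial_i^rv\| .
\]
Hence $a_r^2\le C^2a_{r-1}a_{r+1}$ with some $C\ge1$. The sequence $C^{r^2}\ell^ra_r$, $0\le r\le N+1$, is therefore log-convex and has its maximum at an endpoint. Now $a_0\le\|v\|+z$, and $\ell^{N+1}a_{N+1}=z$ because $\partial_i^{N+1}v=0$. Thus $\ell a_1\lesssim\|v\|+z$.
\end{proof}

From now on let $\rho=\ell$ under (P) or (NC), and $\rho=h$ otherwise.

\begin{lemma}\label{lem:smooth}
If $\xi_t+L_h\xi=f$ in $V_h$ on $(0,T)$, then
\[
\rho^2\int_0^T\|\xi\|_{1,h}^2\,dt\lesssim\int_0^T\big(\|\xi\|^2+|\xi|_*^2+h\|f\|^2\big)dt .
\]
\end{lemma}

\begin{proof}
For $\rho=h$ this is an inverse estimate, and under (P) it follows from Lemma~\ref{lem:GN}. Under (NC) we have $\|\jump\xi\|_\F\lesssim|\xi|_*$, and it suffices to bound $\int j(\xi,\xi)\,dt$ by the right side. If the operator switches, we treat the two time intervals separately.

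Fix a face $F$. Let $x_F$ be the center of its inscribed ball, let $B_F\subset\R^d$ be the ball of radius $h$ about $x_F$, and set $L_F=\sum_iA_i(x_F)\partial_i$. We claim that every $w$ in the local polynomial space satisfies, for either sign,
\begin{equation}\label{eq:obs}
\|w\|_{B_F}^2\lesssim\int_0^h\|e^{\pm tL_F}w\|_F^2\,dt .
\end{equation}
Rescale to $h=1$ and replace $F$ by its inscribed ball. The matrices $A_i(x_F)$ and the normal range over a compact set on which $A_n$ is invertible. So we need only show that $w=0$ when the right side vanishes. In that case $e^{\pm tL_F}w$ is a polynomial in $(t,x)$ that vanishes on the hyperplane of $F$ for all $t$. The differential equation expresses its normal derivative through time and tangential derivatives. By induction all its normal derivatives vanish on the hyperplane, which proves~\eqref{eq:obs}.

On $K^\pm$ the function $r^\pm=\xi_t+L_F\xi$ lies in the local polynomial space. Testing the scheme with it gives
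\[
\|r^\pm\|_{K^\pm}\lesssim\|f\|_{K^\pm}+\|\xi\|_{K^\pm}+h^{-1/2}\|\jump\xi\|_{\partial K^\pm}.
\]
Extend these polynomials to $\R^d$, and let $w=\xi^--\xi^+$ and $r=r^--r^+$. Then $w_t+L_Fw=r$, and $w=\jump\xi$ on $F$. For polynomials, the norms on $K^\pm$ and $B_F$ are equivalent, $\|\cdot\|_F\lesssim h^{-1/2}\|\cdot\|_{B_F}$, and $e^{tL_F}$ is uniformly bounded for $|t|\le h$. Duhamel's formula and~\eqref{eq:obs} therefore yield
\[
\|w(t)\|_{B_F}^2\lesssim\int_{I_t}\big(\|\jump\xi\|_F^2+h\|r\|_{B_F}^2\big)dt',
\]
where $I_t$ is an interval of length $h$ that has $t$ as an endpoint and lies in the time interval considered. The contribution of $F$ to $j(\xi,\xi)$ is at most $Ch^{-1}\|w\|_{B_F}^2$. Integration in $t$ and summation over $F$ finish the proof.
\end{proof}

\subsection{Errors in the derivatives}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The bound for $\J_h-\J$ follows from~\eqref{eq:neg}. For the gradient we prove
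\begin{equation}\label{eq:goal}
|((E_h'-E')u_0,v)|\lesssim\rho^{-1}\ell^{s+r}\|u_0\|_s\|v\|_r
\end{equation}
for suitable pairs $(s,r)$. For piecewise $H^1$ functions,
\begin{equation}\label{eq:bprime}
|b'(w,z)|\lesssim\|w\|_{1,h}\big(\|z\|+h^{1/2}\|z^-\|_\F+h^{1/2}\|z^+\|_\F\big),
\end{equation}
and the last factor is at most $C\|z\|$ if $z\in V_h$. Since $(E_h'u_0,v)=-\int b'(u_h,p_h)\,dt$, Lemma~\ref{lem:smooth} and~\eqref{eq:energy} give $\|E_h'\|\lesssim\rho^{-1}$.

Let $\|u_0\|_{N+1}=1$ and $e=u_h-u$. Lemmas~\ref{lem:state} and~\ref{lem:smooth} give
\begin{equation}\label{eq:e1h}
\int_0^T\|e\|_{1,h}\,dt\lesssim\rho^{-1}\ell^{N+1}+h^N\lesssim\rho^{-1}\ell^{N+1}.
\end{equation}
Because $u$ has no jumps,
\[
((E'-E_h')u_0,v)=\int_0^T\big(b'(e,p_h)+(L'u,p_h-p)\big)dt .
\]
By~\eqref{eq:neg} for the adjoint problem, the second term is $O(\ell^{N+r})\|v\|_r$ for $0\le r\le N+1$. This is sufficient, as $\rho\le\ell$. By~\eqref{eq:bprime} and~\eqref{eq:e1h}, the first term contributes $O(\rho^{-1}\ell^{N+1})\|v\|$. So~\eqref{eq:goal} holds for $(N+1,0)$. If $v\in H^{N+1}$, we write instead
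\[
b'(e,p_h)=(e,L'^*p)+b'(e,p_h-p).
\]
The first term is $O(\ell^{2N+1})\|v\|_{N+1}$ by~\eqref{eq:neg}. For $z=p_h-p$ the last factor in~\eqref{eq:bprime} is $O(\ell^{N+1})\|v\|_{N+1}$, as one sees by inserting $\Pi p$. So~\eqref{eq:goal} holds for $(N+1,N+1)$.

For $u_0\in H^1$, split the Fourier series at frequency $1/\ell$. The low part satisfies $\|u_{\rm lo}\|_{N+1}\lesssim\ell^{-N}\|u_0\|_1$. The high part satisfies $\|E_h'u_{\rm hi}\|\lesssim\rho^{-1}\ell\|u_0\|_1$ and $\|E'u_{\rm hi}\|\lesssim\|u_0\|_1$. This proves~\eqref{eq:goal} for $(1,0)$, and taking adjoints gives $(0,1)$. Interpolation gives first $(\frac12,\frac12)$ and then $(s,s)$ for $\frac12\le s\le N+1$. The bounds in (i) and (ii) follow. At the endpoint values of $s$ these bounds are $O(1)$, while the errors tend to zero for smooth data. Convergence follows by density.

For (iii), the function $w_k=\partial_\theta^ku_h$ solves the scheme with right side $-\sum_{i=1}^k\binom ki L_h^{(i)}w_{k-i}$, and $\|L_h^{(i)}w\|\lesssim\|w\|_{1,h}$ for $i\ge1$. Induction with~\eqref{eq:energy} and Lemma~\ref{lem:smooth} gives
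\[
\sup_t\|w_k\|^2+\ell^2\int_0^T\|w_k\|_{1,h}^2\,dt\lesssim\ell^{-2k}\|u_0\|^2 ,
\]
so that $\|E_h^{(k)}\|\lesssim\ell^{-k}$. Split $u_0$ into dyadic frequency blocks $u_\mu$ with $1\le\mu<1/\ell$, and one tail, to which we assign $\mu=1/\ell$. Split $v$ into blocks $v_\nu$ in the same way, and let $\Phi(\theta)=((E_h-E)u_\mu,v_\nu)$. If both blocks are tails, then $|\Phi^{(m)}|\lesssim\ell^{2s-m}\|u_0\|_s\|v\|_s$, by the bound for $E_h^{(m)}$ and the boundedness of $E^{(m)}:H^{m/2}\to H^{-m/2}$. Otherwise, for every $k$,
\[
|\Phi|\lesssim(\mu\nu\ell^2)^{N+1}\|u_\mu\|\|v_\nu\|,\qquad |\Phi^{(k)}|\lesssim\ell^{-k}\|u_\mu\|\|v_\nu\| .
\]
The Landau--Kolmogorov inequality on $I$ yields
\[
|\Phi^{(m)}|\lesssim\ell^{-m}(\mu\nu\ell^2)^{(N+1)(1-m/k)}(\mu\nu)^{-s}\|u_0\|_s\|v\|_s .
\]
Choose $k$ with $(N+1)(1-m/k)>s$ and sum the geometric series. This gives the bound in (iii). Convergence for $s=m/2$ again follows by density.
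\end{proof}

\begin{remark}
Uniform convergence of $\J_h'$ is what optimization requires. An interior local minimizer $\theta_h$ of $\J_h$ satisfies $|\J'(\theta_h)|\le\sup_I|\J_h'-\J'|$. Under uniform convergence, all limits of such minimizers are thus stationary for $\J$.
\end{remark}

\begin{remark}
The penalty in (P) preserves consistency, adjoint consistency and the nearest-neighbor stencil. It is independent of $\theta$ and adds no term to~\eqref{eq:grad}. Condition (NC) covers the periodic version of the one-dimensional advection example in~\cite{WSBG}, for a smooth positive velocity.
\end{remark}

\section{Example problems}\label{sec:examples}

We now show that Theorem~\ref{thm:upper}(i) is sharp. Throughout, $\beta=0$, $T=1$ and $I=[-1/8,1/8]$. The data $g$ are the exact final state for a parameter $\theta_*$. The meshes consist of thin layers with different numerical dissipation, and for $\theta=0$ the flow is parallel to the layers. A change of $\theta$ by $O(h)$ mixes the layers and changes the error in the cost by a fixed fraction.

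\subsection{Two-dimensional advection with rough data}\label{sec:2d}
Consider $q_t+q_x+\theta q_y=0$ with $\theta_*=1/10$ and
\[
q_0=\chi_s(x)+\cos2\pi y,\qquad \chi_s(x)=\sum_{m\ge1\text{ odd}}m^{-1/2-s}\sin2\pi mx .
\]
The data belong to $H^r$ for all $r<s$, and $\chi_{1/2}$ is a square wave. The cost $\J(\theta)=\sin^2\pi(\theta-\theta_*)$ is analytic and strictly convex on $I$, and $\J'(0)<0$. We use two discretizations.
\begin{itemize}
\item[(a)] The upwind flux and $P_N$, $N\ge0$, on the following conforming triangulation of period $4$. The lines $y=0,1$ carry vertices at the integers, and the lines $y=2,3$ at the even integers. The \emph{fine} row $0<y<1$ consists of unit squares cut by diagonals of alternating direction. The \emph{coarse} row $2<y<3$ is a copy of it stretched by $x\mapsto2x$. In the other two rows each $2\times1$ rectangle is cut into three triangles, by joining the vertex in the middle of one long side to the two opposite corners.
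\item[(b)] Any admissible flux $S=S(n,\theta)$ and $Q_N$, $N\ge1$, on the quadtree mesh of period $16$ with eight \emph{fine} rows of unit squares followed by four \emph{coarse} rows of $2\times2$ squares.
\end{itemize}
Both patterns are symmetric under $x\mapsto-x$. The mesh of $\Omega$ is obtained by scaling the period to $h$, where $1/h$ is an integer.

\begin{theorem}\label{thm:2d}
Let $1/2\le s<N+1$, and use (a) or (b). There are $\tau,c>0$ such that for all small $h$,
\[
\J_h'(\theta)-\J'(\theta)\ge c\,h^{s/s_N-1}
\]
on a subset of $(0,\tau h)$ of positive measure. If $s<s_N$, then $\sup_I\J_h'\to\infty$, and $\J_h$ has local minimizers $\theta_h\to0$, although $\theta_*$ is the only stationary point of $\J$ in $I$.
\end{theorem}

For the square wave the lower bound is $c\,h^{-1/(2N+2)}$. Given $1/2\le r<s_N$, any $s\in(r,s_N)$ provides data in $H^r$ with unbounded discrete gradients. So the threshold in Theorem~\ref{thm:upper}(i) is exact.

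\subsubsection{The effective damping matrix}
Scale the pattern to period one. For real $\varepsilon$, consider the complex dG functions that are $1$-periodic in $y$ and satisfy $u(x+1,y)=e^{\ii\varepsilon}u(x,y)$. Restriction to the unit square identifies them with a finite-dimensional space $X\subset L^2((0,1)^2)$ that does not depend on $\varepsilon$. Let $\one\in X$ be the constant function, and let $L_{\varepsilon,\theta}$ be the dG operator on these functions. It is an entire function of $\varepsilon$, and there is a matrix $D$ with
\[
L_{\varepsilon,\theta}=L_{\varepsilon,0}+\theta\,(D+o(1))\qquad\text{as }\varepsilon\to0,\ \theta\downarrow0 .
\]
Call a matrix $G$ \emph{accretive} if $\operatorname{Re}(Gv,v)\ge0$ for all $v$. For real $\varepsilon\ne0$ set
\[
\Lambda_\varepsilon=\varepsilon^{-2N-2}(L_{\varepsilon,0}-\ii\varepsilon),\qquad R_\varepsilon=(1+\Lambda_\varepsilon)^{-1}.
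\]
Then $\operatorname{Re}(\Lambda_\varepsilon v,v)=\varepsilon^{-2N-2}|v|_*^2$, with $|v|_*$ taken over one period at $\theta=0$. Hence $\|R_\varepsilon\|\le1$. Since $R_\varepsilon$ is meromorphic in $\varepsilon$, it has a two-sided limit $R_0$ at $\varepsilon=0$. Let $W$ be the range of $R_0$, and $P_W$ the orthogonal projection onto $W$.

\begin{lemma}\label{lem:Gamma}
We have $R_0=(1+\Gamma)^{-1}P_W$, where $\Gamma$ is Hermitian and positive definite on $W$. In case (a), $W$ consists of the functions that are constant on each row. In case (b), it consists of the functions $\varphi(y)$ in $X$ with $S(n,0)\jump\varphi=0$ on all faces.
\end{lemma}

\begin{proof}
For $u\in X$ let $r=(\partial_x-\ii\varepsilon)u$ elementwise. By~\eqref{eq:flux} and~\eqref{eq:strong},
\begin{equation}\label{eq:res}
\|r\|\lesssim\|(L_{\varepsilon,0}-\ii\varepsilon)u\|+|u|_* .
\end{equation}
The identity $(L_{\varepsilon,0}-\ii\varepsilon)R_\varepsilon=\varepsilon^{2N+2}(1-R_\varepsilon)$ shows that $W\subset\ker L_{0,0}$. So every $\varphi\in W$ has $|\varphi|_*=0$ and, by~\eqref{eq:res}, $\partial_x\varphi=0$. Since $S(n,0)>0$ on faces that are not horizontal, $\varphi$ depends on $y$ only.

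The reflection $\mathcal Mu(x,y)=u(1-x,y)$ preserves the mesh and the values of $S(n,0)$, and it reverses the velocity. By~\eqref{eq:weak}, $\mathcal ML_{\varepsilon,0}\mathcal M=L_{-\varepsilon,0}^*$, and therefore $\mathcal MR_0\mathcal M=R_0^*$. As $\mathcal M$ is the identity on $W$, we get $R_0^*=R_0\mathcal M$. Thus $R_0^*$ has range $W$, and $R_0=\mathcal MR_0^*=R_0^*$. This gives the stated form of $R_0$ with a Hermitian $\Gamma$.

For $\varphi\in W$ let $u=R_\varepsilon(1+\Gamma)\varphi$. Then $u\to\varphi$ and $\Lambda_\varepsilon u\to\Gamma\varphi$, so $\varepsilon^{-2N-2}|u|_*^2\to(\Gamma\varphi,\varphi)$. By~\eqref{eq:res}, $\limsup|\varepsilon|^{-N-1}\|r\|\lesssim(\Gamma\varphi,\varphi)^{1/2}$. Since $\partial_x^{N+1}=0$ on each element,
\[
u=-\sum_{k=0}^N(\ii\varepsilon)^{-k-1}\partial_x^kr .
\]
It follows that $\|\varphi\|^2\lesssim(\Gamma\varphi,\varphi)$. Only the term $k=N$ survives in the limit, and in case (a) it is piecewise constant. Hence $W$ is contained in the stated spaces.

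Conversely, let $\varphi$ belong to the stated space, and put $w=e^{\ii\varepsilon x}\varphi(y)$. By~\eqref{eq:weak}, $b(v,w)=\ii\varepsilon(v,w)$ for all $v\in X$. Taylor expansion in $x$ gives $w-\Pi w=O(|\varepsilon|^{N+1})$ uniformly. Inserting $w-\Pi w$ in~\eqref{eq:strong}, where the volume terms vanish, we find
\[
|(\Lambda_\varepsilon v,\Pi w)|\lesssim|\varepsilon|^{-N-1}|v|_* .
\]
Take $z\perp W$ and $v=R_\varepsilon z$. Then $v\to0$ and $\varepsilon^{-2N-2}|v|_*^2\le|(z,v)|\to0$. Therefore $(z,\varphi)=\lim(v+\Lambda_\varepsilon v,\Pi w)=0$, and so $\varphi\in W$.
\end{proof}

\subsubsection{Mixing of the layers}
Let $D_W=P_WD|_W$ and $Z=\ker D_W$. Let $P_Z$ be the orthogonal projection onto $Z$, and $\Gamma_Z=P_Z\Gamma|_Z$. Constants are stationary for every $\theta$, so $\one\in Z$. For $\gamma>0$ and $\tau\ge0$ define
\[
F_\tau(\gamma)=\|(e^{-\gamma\Gamma-\tau D_W}-1)\one\|^2 .
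\]

\begin{lemma}\label{lem:limit}
Let $h\to0$ with $\theta=\tau h$, and let $k\in2\pi\Z$ vary so that $(k\ell)^{2N+2}\to\gamma>0$. Then $\|(E_h-E)e^{\ii kx}\|^2\to F_\tau(\gamma)$. Moreover, $F_\tau(\gamma)\lesssim\min(1,\gamma)$ uniformly in $\tau$, and $F_\tau(\gamma)\to\|(e^{-\gamma\Gamma_Z}-1)\one\|^2$ as $\tau\to\infty$.
\end{lemma}

\begin{proof}
We use the following form of the Trotter--Kato argument~\cite{Kato}, which is immediate from Duhamel's formula. Let $G_i$ be accretive matrices and let $G$ act on a subspace $Y$. Suppose there are linear maps $U_i$ with $U_i\varphi\to\varphi$ and $G_iU_i\varphi\to G\varphi$ for all $\varphi\in Y$. Then $G$ is accretive, and $e^{-G_i}\varphi_i\to e^{-G}\varphi$ whenever $\varphi_i\to\varphi\in Y$.

Put $\varepsilon=kh$. Then $\varepsilon\to0$ and $h^{-1}=(k\ell)^{2N+2}\varepsilon^{-2N-2}$. After removing the exact phase $e^{-\ii kt}$, the discrete solution has the initial value $\Pi e^{\ii\varepsilon x}\to\one$ and the accretive generator
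\[
h^{-1}(L_{\varepsilon,\tau h}-\ii\varepsilon)=(k\ell)^{2N+2}\Lambda_\varepsilon+\tau(D+o(1)).
\]
The argument applies with $Y=W$, $G=\gamma\Gamma+\tau D_W$ and
\[
U\varphi=R_\varepsilon\big((1+\Gamma)\varphi-\tau\gamma^{-1}(1-P_W)D\varphi\big),
\]
since $\Lambda_\varepsilon R_\varepsilon=1-R_\varepsilon$. This proves the first claim. The bound for $F_\tau$ then follows from~\eqref{eq:neg}.

Letting $\gamma\to0$ shows that $D_W$ is accretive. It therefore maps the orthogonal complement of $Z$ in $W$ bijectively onto itself. For the limit $\tau\to\infty$, apply the argument to the matrices $\gamma\Gamma+\tau D_W$, with $Y=Z$, $G=\gamma\Gamma_Z$ and $U\varphi=\varphi-\gamma\tau^{-1}D_W^{-1}(1-P_Z)\Gamma\varphi$.
\end{proof}

The next lemma says that complete mixing strictly increases the damping.

\begin{lemma}\label{lem:gap}
For $0<\alpha<1$ we have $(\Gamma_Z^\alpha\one,\one)>(\Gamma^\alpha\one,\one)$.
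\end{lemma}

\begin{proof}
We choose $\omega_1,\omega_2\in W$ with integral one, supported in the fine and in the coarse rows, respectively. If $S(n,0)=0$ on horizontal faces, as in case (a), $\omega_i$ is a multiple of the indicator function of one row. Otherwise it is a multiple of the continuous piecewise linear function of $y$ with nodal values $0,1,1,0$ on three adjacent rows.

First, the $\omega_i$ are eigenvectors of $\Gamma$. In case (a), the functions supported in one row form an invariant subspace of $L_{\varepsilon,0}$. In case (b), the functions $f(x)\omega_i(y)$ in $X$ do so, because the horizontal face terms vanish, and on them $L_{\varepsilon,0}$ acts as the one-dimensional scheme in $x$. These subspaces are invariant under $R_0$ and meet $W$ in the multiples of $\omega_i$. Thus $\Gamma\omega_i=\kappa_i\omega_i$ with $\kappa_i>0$. Compressing $x$ by a factor two embeds the coarse subspace in the fine one and turns $L_{\varepsilon,0}$ into $\frac12L_{2\varepsilon,0}$. It hence turns $\Lambda_\varepsilon$ into $2^{2N+1}\Lambda_{2\varepsilon}$. Consequently $\kappa_2=2^{2N+1}\kappa_1\ne\kappa_1$.

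Second, $\omega_1-\omega_2$ is orthogonal to every $\varphi\in Z$. In case (a), $0=\operatorname{Re}(D\varphi,\varphi)=\frac12\|\jump\varphi\|_\F^2$, so $\varphi$ is constant. In case (b), $W$ contains all continuous periodic $\psi(y)$ in $X$, and $0=(D\varphi,\psi)=-(\varphi,\psi_y)$ by~\eqref{eq:weak}. So $\varphi$ is orthogonal to all piecewise polynomials in $y$ of degree $N-1$ with mean zero. This settles the claim unless $N=1$ and $S(n,0)>0$ on horizontal faces. In that case $\varphi$ is continuous and piecewise linear, and all its row averages are equal. If $m_1,m_2,m_3$ are its averages on the three rows that support $\omega_i$, direct integration gives $(\varphi,\omega_i)=(m_1+4m_2+m_3)/6$. This does not depend on $i$.

Now let $t>0$ and $\varphi_t=(t+\Gamma)^{-1}\one$. Since $(\varphi_t,\omega_1-\omega_2)=(t+\kappa_1)^{-1}-(t+\kappa_2)^{-1}\ne0$, we have $\varphi_t\notin Z$. But $\varphi_t$ is the unique maximizer of $2\operatorname{Re}(\one,\varphi)-((t+\Gamma)\varphi,\varphi)$ over $W$. Comparing with the maximum over $Z$ gives
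\[
((t+\Gamma)^{-1}\one,\one)>((t+\Gamma_Z)^{-1}\one,\one).
\]
The lemma follows from $\lambda^\alpha=\frac{\sin\pi\alpha}\pi\int_0^\infty\big(1-\frac t{t+\lambda}\big)t^{\alpha-1}dt$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2d}]
The scheme commutes with translations by $h$. The contributions of $\chi_s$ and of the cosine lie in different eigenspaces of the translation in $y$ and are therefore orthogonal. Theorem~\ref{thm:upper}(i), applied to the cosine, gives
\[
\J_h-\J=\tfrac12\|(E_h-E)\chi_s\|^2+O(\ell^{2N+2}).
\]
Fix $\tau\ge0$ and $\Xi>1$, and let $\theta=\tau h$. By~\eqref{eq:neg}, the modes $e^{\ii kx}$ of $\chi_s$ with $|k|\ell\notin[\Xi^{-1},\Xi]$ contribute at most $C\ell^s(\Xi^{s-N-1}+\Xi^{-s})$ to $\|(E_h-E)\chi_s\|$. For small $h$ the remaining modes have distinct multipliers $e^{\ii kh}$, so their errors are orthogonal. The convergence in Lemma~\ref{lem:limit} is uniform over these modes by compactness, and their contributions form a Riemann sum. Letting $h\to0$ and then $\Xi\to\infty$, we obtain
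\[
\ell^{-2s}(\J_h-\J)(\tau h)\to\Psi(\tau):=c_1\int_0^\infty F_\tau(\gamma)\gamma^{-1-\alpha}d\gamma,\qquad\alpha=\frac s{N+1},
\]
with $c_1>0$ independent of $\tau$. The integral $\int_0^\infty(1-e^{-\gamma\lambda})^2\gamma^{-1-\alpha}d\gamma$ is a fixed positive multiple of $\lambda^\alpha$. Hence $\Psi(0)=c_2(\Gamma^\alpha\one,\one)$ with $c_2>0$, and dominated convergence gives $\Psi(\tau)\to c_2(\Gamma_Z^\alpha\one,\one)$ as $\tau\to\infty$. By Lemma~\ref{lem:gap} we can fix $\tau$ with $\Psi(\tau)>\Psi(0)$. Then $\J_h-\J$ increases by at least $c\ell^{2s}$ between $0$ and $\tau h$. This proves the lower bound, since $h^{-1}\ell^{2s}=h^{s/s_N-1}$.

If $s<s_N$, then $h=o(\ell^{2s})$, and so $\J_h(\tau h)>\J_h(0)$. Let $\theta_h$ minimize $\J_h$ over $[-1/8,\tau h]$. Then $\theta_h<\tau h$. Since $\J_h\to\J$ uniformly and $\J$ decreases strictly on $[-1/8,0]$, we have $\theta_h\to0$. Thus $\theta_h$ is an interior local minimizer.
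\end{proof}

\begin{remark}
Case (b) includes the Lax--Friedrichs flux with constant $S$, for which $\J_h$ is analytic. The failure is therefore not caused by the kink of the upwind flux.
\end{remark}

\begin{remark}
For $s<s_N$, no continuous descent path for $\J_h$ that starts at $\theta\le0$ gets past $\tau h$. The barrier is narrow, however, so a method with finite steps may jump it. Global minimizers still converge to $\theta_*$.
\end{remark}

\subsection{Three-dimensional advection with analytic data}\label{sec:3d}
Consider $q_t+q_x+\theta q_z=0$ with $\theta_*=-1/10$ and $q_0=\cos2\pi y+\mu\cos2\pi z$, where $0<\mu\le1$. The cost $\J(\theta)=\mu^2\sin^2\pi(\theta-\theta_*)$ is strictly convex on $I$, and $\J'(0)=\mu^2\pi\sin(\pi/5)>0$.

Let $h=M^{-2N-2}$ with $M$ an even integer, so that $\ell=Mh$. Let $\mathcal Y_1$ be the partition of $\R/\Z$ with nodes $2h\Z$, and $\mathcal Y_2$ the partition with nodes $(h+2h\Z)\cup\ell\Z$. The elements are the boxes
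\[
(ih,(i+1)h)\times Y\times(kh,(k+1)h),
\]
where $Y\in\mathcal Y_2$ if $i$ and $k$ are both odd, and $Y\in\mathcal Y_1$ otherwise. The even layers are thus Cartesian. The odd layers are staggered, with walls parallel to the flow at distance $\ell$, in the spirit of~\cite{Peterson}. We use $Q_N$ and the upwind flux. For $N=0$ this is the upwind finite volume method.

\begin{theorem}\label{thm:3d}
For each $N\ge0$ there is $c>0$, independent of $\mu$, such that for all large even $M$ the right derivative at zero satisfies
\[
\J_h'(0)-\J'(0)\le-c\,h^{2N}.
\]
If $N=0$ and $\mu$ is small, then $\limsup_{M\to\infty}\J_h'(0)<0<\J'(0)$, and $\J_h$ has local minimizers $\theta_h>0$ with $\theta_h\to0$.
\end{theorem}

\begin{proof}
By invariance under translation by $2h$ in $z$, the two cosines contribute separately to $\J_h$. We evaluate~\eqref{eq:grad} at $\theta=0$ for each of them.

For $w=\mu\cos2\pi z$, the state and the adjoint are stationary. They equal $\Pi w$ and $\Pi\tilde w$, where $\tilde w=w-w(\cdot-\theta_*)$. With $\eta=w-\Pi w$ and $\zeta=\tilde w-\Pi\tilde w$, which are orthogonal to $V_h$,
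\[
b'(\Pi w,\Pi\tilde w)-(w_z,\tilde w)=(\eta,\tilde w_z)-(w_z,\zeta)+b'(\eta,\zeta)=O(h^{2N+1}).
\]
So this part contributes $\J'(0)+O(h^{2N+1})$.

For $v=\cos2\pi y$ the layers decouple. Within each layer, the state $u_h$ and the adjoint $p_h$ are independent of $z$, and they depend on the layer only through its parity. The volume term in $b'$ vanishes, and the terms $\jump{u_h}\mean{p_h}$ on the top and bottom of a layer cancel. This part of the gradient therefore equals
\begin{equation}\label{eq:face}
-\int_0^1\langle S'\jump{u_h},\jump{p_h}\rangle\,dt=-\frac1{2h}\int_0^1\!\!\int_{(0,1)^2}(u_{\rm odd}-u_{\rm even})(p_{\rm odd}-p_{\rm even})\,dx\,dy\,dt .
\end{equation}

Let $Y_i$ be the space of piecewise polynomials of degree $N$ on $\mathcal Y_i$, with $L^2$ projection $\pi_i$. Then $u_{\rm even}=\pi_1v$ and $p_{\rm even}=0$. On $Y_1\times Y_2$ define
\[
H(U_1,U_2)=(U_1-\pi_1U_2,\;U_2-\pi_2U_1).
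\]
This operator is symmetric, with $(HU,U)=\|U_1-U_2\|^2$ and spectrum in $[0,2]$. The solution in an odd layer has period $2h$ in $x$, so it is an element of $P_N(0,1)\otimes(Y_1\times Y_2)$. On the eigenspace of $H$ with eigenvalue $\lambda$, the scheme reads $hf_t+G_\lambda f=0$, where
\[
(G_\lambda f,\psi)=\int_0^1f_x\psi\,dx+\big(f(0)-(1-\lambda)f(1)\big)\psi(0),\qquad f,\psi\in P_N(0,1).
\]
We have $(G_\lambda f,f)=\frac12f(0)^2+\frac12f(1)^2-(1-\lambda)f(0)f(1)\ge0$. The kernels of $G_0$ and $G_0^*$ are spanned by $\one$, so zero is a simple eigenvalue. For small $\lambda$, both $G_\lambda$ and $G_\lambda^*$ thus have an eigenvalue $\lambda+O(\lambda^2)$ with an eigenvector $\one+O(\lambda)$. Since the semigroups are contractive and $t\lambda^2e^{-t\lambda/2}\le\lambda$,
\begin{equation}\label{eq:slow}
\|e^{-tG_\lambda}\one-e^{-t\lambda}\one\|+\|e^{-tG_\lambda^*}\one-e^{-t\lambda}\one\|\lesssim\lambda\qquad(t\ge0).
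\end{equation}
For $\lambda$ bounded away from zero, this holds by contractivity alone.

The initial value is $U^0=(\pi_1v,\pi_2v)$. It satisfies $\|HU^0\|\lesssim h^{N+1}$ and $(HU^0,U^0)\lesssim h^{2N+2}$. By~\eqref{eq:slow}, up to errors $O(h^{N+1})$ in $L^2$,
\[
u_{\rm odd}-u_{\rm even}=(e^{-tH/h}-1)U^0,\qquad p_{\rm odd}=e^{-(1-t)H/h}(e^{-H/h}-1)U^0 .
\]
Both right sides are $O(h^{N+1/2})$, because $(1-e^{-\lambda})^2\le\lambda$. Let $\sigma$ be the spectral measure of $H/h$ associated with $U^0$. Then~\eqref{eq:face} equals
\begin{equation}\label{eq:spec}
-\frac1{4h}\int\phi\,d\sigma+O(h^{2N+1/2}),\qquad\phi(\lambda)=(1-e^{-\lambda})\int_0^1(1-e^{-t\lambda})e^{-(1-t)\lambda}dt .
\end{equation}
The function $\phi$ is continuous on $[0,\infty)$ and positive on $(0,\infty)$. We need three facts about $\sigma$.

First, $\int\lambda\,d\sigma=h^{-1}(HU^0,U^0)\lesssim h^{2N+1}$.

Second, the kernel of $H$ consists of the pairs $(\psi,\psi)$, where $\psi$ is a polynomial of degree $N$ between consecutive points of $\ell\Z$. Since $|v^{(N+1)}|$ is bounded below on a fixed interval, the distance from $v$ to such functions is at least $c\ell^{N+1}$. As $h=o(\ell)$, it follows that $\sigma((0,\infty))\gtrsim\ell^{2N+2}=h^{2N+1}$.

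Third, the positive eigenvalues of $H/h$ are bounded below. To see this, take $U\in Y_1\times Y_2$ and an interval $Y_\ell$ between consecutive points of $\ell\Z$. Each node of $\mathcal Y_1$ inside $Y_\ell$ is the midpoint of an interval $Y\in\mathcal Y_2$, on which $U_2$ is a single polynomial. The difference $\psi_Y$ of the two polynomial pieces of $U_1$ that meet at this node therefore satisfies
\[
\|\psi_Y\|_{Y_\ell}\lesssim M^{N+1/2}\|\psi_Y\|_Y\lesssim M^{N+1/2}\|U_1-U_2\|_Y .
\]
Let $\psi$ be the first polynomial piece of $U_1$, extended to $Y_\ell$. Summing over the fewer than $M$ nodes gives $\|U_i-\psi\|_{Y_\ell}\lesssim M^{N+1}\|U_1-U_2\|_{Y_\ell}$ for $i=1,2$. Hence $\operatorname{dist}(U,\ker H)^2\lesssim M^{2N+2}(HU,U)=h^{-1}(HU,U)$, as claimed.

By these three facts and Chebyshev's inequality, a fixed compact subinterval of $(0,\infty)$ has $\sigma$-measure at least $ch^{2N+1}$. So~\eqref{eq:spec} is at most $-ch^{2N}$, with a smaller $c$. This proves the estimate.

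Finally let $N=0$ and $\mu^2\pi\sin(\pi/5)<c$. Then $\limsup\J_h'(0)<0$, so a minimizer $\theta_h$ of $\J_h$ over $[0,1/8]$ is positive. It tends to zero, because $\J_h\to\J$ uniformly and $\J$ increases strictly on this interval.
\end{proof}

\begin{remark}
The restriction of $\J_h$ to $[0,1/8]$ is analytic. The estimate therefore also holds, with $c/2$ in place of $c$, for all sufficiently small $\theta>0$, where $\J_h$ is differentiable.
\end{remark}

\begin{remark}
The leading error is the face term~\eqref{eq:face}, which comes from differentiating the upwind flux. If it is omitted from~\eqref{eq:grad}, the gradient at $\theta=0$ is no longer discretely exact, but in this example its error drops to $O(h^{2N+1})$.
\end{remark}

\begin{remark}
Comparing $\J_h'$ with finite differences of decreasing step on a fixed mesh cannot reveal either failure, since these differences converge to $\J_h'$. The difference quotient of $\J_h$ with step $\ell$, on the other hand, converges to $\J'$ in the interior of $I$, on all our meshes and for all $H^{1/2}$ data. Indeed, $\J_h-\J=o(\ell)$ by Theorem~\ref{thm:upper}(i) and density.
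\end{remark}

\section{Conclusions}\label{sec:concl}
Stability, adjoint consistency and discrete exactness together do not guarantee a correct gradient, even for linear advection with constant velocity. In the periodic semidiscrete setting studied here, upwind dG gradients of degree $N\ge1$ converge uniformly on all quasi-uniform meshes for all $H^s$ data exactly when $s\ge(N+1)/(2N+1)$. For $N=0$ in three dimensions, no amount of regularity suffices. The obstruction is an error that oscillates on the grid scale across characteristic faces. It is removed by uniformly noncharacteristic faces or by a penalty on jumps of derivatives, and the gradient then converges under the regularity that the continuous problem itself requires. Whether the unmodified gradient converges in the mean over the parameter, for all $H^{1/2}$ data and all quasi-uniform meshes, is left open.

\end{document}
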